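# A sharp stepsize restriction for the rank-adaptive BUG integrator with exact substeps on linear advection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-adaptive basis-update & Galerkin (BUG) integrator inherits conservation of norm and energy, up to the truncation tolerance, for every stepsize. We ask whether it converges when stepsize and mesh are refined together. The substeps are solved exactly throughout. For periodic constant-coefficient advection with a spectral or central discretization of $N$ frequencies, and positive tolerances tending to zero, it converges on some time interval for all smooth data if and only if $h=O(N^{-3/2}\sqrt{\log N})$. Otherwise, and in particular at every fixed CFL number, convergence fails on every time interval for a residual set of $C^\infty$ data. The cause is a nonlinear instability of the Galerkin step, which occurs at rank two and without small singular values. For skew-symmetric Sylvester operators of size $\Lambda$, perturbed by a bounded Lipschitz term with small normal component, we prove a robust error bound whose time discretization term vanishes when $h\Lambda^{3/2}\to0$. For Schrödinger equations with nonnegative kinetic part, bounded potential and bounded initial energy, the exponent $5/4$ suffices.

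**Keywords** dynamical low-rank approximation · rank adaptivity · CFL condition · nonlinear instability

**Mathematics Subject Classification** 65L05 · 65L20 · 65L70 · 65M12

## 1 Introduction

In [3], Ceruti, Kusch & Lubich introduced the low-rank integrator now known as the rank-adaptive or augmented BUG integrator. Its Galerkin step uses the old and new bases together, and for this reason it conserves norm and energy up to truncation, however large the stepsize. For a consistent linear scheme, norm conservation would imply convergence under simultaneous refinement in space and time [12]. The integrator is nonlinear, and we ask which relation between stepsize and mesh width it needs. We solve the substeps exactly, so that no restriction is inherited from an inner method. For periodic linear advection, the condition for convergence for all smooth data on some time interval turns out to be
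$$h=O\bigl(\Delta x^{3/2}\,|\log\Delta x|^{1/2}\bigr).$$
No fixed CFL number is small enough. The instability comes from the same augmentation that yields the conservation properties.

The robust error bounds of [3], and those for higher-order BUG methods [2, 10, 14], depend on the Lipschitz constant of the vector field and hence on the mesh. Kusch, Einkemmer & Ceruti [11] proved norm bounds for low-rank discretizations of hyperbolic problems under the classical CFL condition and left convergence open. Stiff Sylvester terms can also be split off and integrated separately [15]. Known failures of the BUG integrator [1, 7] come from a large normal component, which is zero in our examples. Restrictions $h\le C\Delta x^\alpha$ with $\alpha>1$ are familiar for some explicit Runge–Kutta methods [6], where they reflect growth of the norm. Closer in spirit is Dupont's example [8] of a Galerkin method that fails when its mesh is changed too often. Here the integrator itself selects the harmful subspaces.

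In Section 2 we recall the algorithm and show that, for skew-symmetric Sylvester equations with coefficients of norm at most $\Lambda$, errors grow at a rate of at most $h^2\Lambda^3/12$.

In Section 3 we show that a rate of this order is attained, and that the growth continues until the perturbation has reached a fixed size.

In Section 4 we deduce the main result, the sharp convergence condition for advection.

In Section 5 we give error bounds for semilinear and Schrödinger equations. We also show by an example that the Schrödinger case needs a stepsize restriction for errors to be small uniformly on bounded sets of smooth data.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $(X;Z)$ for the matrix with upper block $X$ and lower block $Z$. We set $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For complex matrices, transposes are to be read as adjoints.

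## 2 The integrator for skew-symmetric Sylvester equations

### 2.1 Formulation of the algorithm

For $\dot A=F(t,A)$, a step from $Y_0=U_0S_0V_0^\top$ of rank $r$ reads as follows [3].

1. **Basis update.** Solve on $[0,h]$
$$\dot K=F(t,KV_0^\top)V_0,\quad K(0)=U_0S_0,\qquad \dot L=F(t,U_0L^\top)^\top U_0,\quad L(0)=V_0S_0^\top.$$
Let $P$ and $Q$ be the orthogonal projections onto the ranges of $(K(h),U_0)$ and $(L(h),V_0)$.
2. **Galerkin step.** Solve $\frac d{dt}\widehat Y=PF(t,\widehat Y)Q$ on $[0,h]$ with $\widehat Y(0)=Y_0$.
3. **Truncation.** Let $Y_1$ be a truncated SVD of $\widehat Y(h)$ of least rank with $\|Y_1-\widehat Y(h)\|\le\vartheta$.

If a range in step 1 has dimension less than $2r$, it may be enlarged arbitrarily, as a QR decomposition would do. Our results hold for every such choice. We write $t_n=nh$.

### 2.2 Factorization and an error bound

Until Section 5 we consider
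$$\dot A=DA+AE^\top,\qquad D^\top=-D,\quad E^\top=-E,\quad \|D\|_2,\|E\|_2\le\Lambda. \tag{1}$$
This vector field is tangent to every fixed-rank manifold.

**Lemma 1.** *For (1), the range of $K(h)$ is that of $e^{hD}Y_0$, and*
$$\widehat Y(h)=e^{hPDP}\,Y_0\,(e^{hQEQ})^\top. \tag{2}$$
*In particular, the Galerkin step preserves all singular values. If the columns of $X$ lie in the range of $Y_0$, then*
$$e^{hPDP}X-e^{hD}X=-\int_0^h e^{(h-t)PDP}PD(I-P)e^{tD}X\,dt. \tag{3}$$
*The analogous statements hold for $L$, $E$ and $Q$.*

*Proof.* We have $K(h)=e^{hD}U_0S_0\exp(hV_0^\top E^\top V_0)$, and (2) is verified by differentiation. The function $e(t)=e^{tPDP}X-Pe^{tD}X$ satisfies $e(0)=0$ and $\dot e=PDPe-PD(I-P)e^{tD}X$. Since $Pe^{hD}X=e^{hD}X$, this gives (3). ∎

**Theorem 1 (Error bound).** *Let $Y_0$ be the truncation of $A_0$ to the tolerance $\vartheta$, and let $\delta_\vartheta^2=\sum_j\min(\sigma_j(A_0),\vartheta)^2$. Then, for (1) and all $h$ and $n$,*
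$$\|Y_n-A(t_n)\|\le\delta_\vartheta+\frac{e^{t_nh^2\Lambda^3/12}-1}{\Lambda^2}\bigl(\|D^2A_0\|+\|E^2A_0^\top\|\bigr).$$

*Proof.* Let $O_j$ and $O_j'$ be the products of the orthogonal matrices in (2) over the first $j$ steps. Then $Y_n=O_n\widetilde A\,O_n'^\top$, where $\widetilde A$ arises from an SVD of $A_0$ by dropping singular values that are at most $\vartheta$. Hence $\|A_0-\widetilde A\|\le\delta_\vartheta$. Since $\widetilde A$ equals $A_0$ times an orthogonal projection, $\|D^2\widetilde A\|\le\|D^2A_0\|$.

For $j<n$, the columns of $X_j=O_j\widetilde A$ lie in the range of $Y_j$. With the projection $P$ of that step, $(I-P)e^{tD}X_j$ vanishes at $t=0$ and $t=h$, so its norm is at most $\frac12t(h-t)\|D^2X_j\|$. With $\kappa=h^3\Lambda^3/12$, formula (3) yields
$$\|X_{j+1}-e^{hD}X_j\|\le\kappa\Lambda^{-2}\|D^2X_j\|,\qquad\text{and thus}\qquad\|D^2X_{j+1}\|\le(1+\kappa)\|D^2X_j\|.$$
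Summation gives $\|(O_n-e^{t_nD})\widetilde A\|\le\Lambda^{-2}\bigl((1+\kappa)^n-1\bigr)\|D^2A_0\|$. The right factor is treated in the same way, and the triangle inequality gives the result. ∎

## 3 An instability of the augmented Galerkin step

By Lemma 1, as long as nothing is truncated and the augmented basis has full rank, a left factor of the numerical solution with stepsize $\tau$ evolves by
$$X_{j+1}=e^{\tau P_jDP_j}X_j,\qquad P_j=\text{orthogonal projection onto the range of }(X_j,e^{\tau D}X_j). \tag{4}$$
We study (4) for $6\times2$ matrices, with one low and two high frequencies:
$$D=\operatorname{diag}(\Omega,C),\qquad \Omega=\nu J,\quad C=\operatorname{diag}(J,\rho J),\qquad 0<\nu\le\tfrac12,\quad 1\le\rho\le3.$$
The exact flow preserves the norm of the lower $4\times2$ block of $X$. The integrator does not.

**Theorem 2 (Instability).** *There are absolute constants $c_*,\gamma_*>0$ with the following property. Suppose that*
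$$\nu\le c_*,\qquad|\rho-2|\le c_*,\qquad 0<a\le c_*,\qquad 0<\tau\log(1/a)\le c_*.$$
*Then there are $X_0=(I;Z_0)$ with $\|Z_0\|\le4a$ and an index $n\le1320\,\tau^{-3}\log(1/a)$ such that the lower block of $X_n$ has norm at least $\gamma_*$. Moreover, $(X_j,e^{\tau D}X_j)$ has rank 4 for all $j<n$.*

The map (4) is singular at the invariant subspace spanned by $(I;0)$. An arbitrarily small perturbation determines the added directions completely, so the map cannot be linearized there. We instead derive a homogeneous modified equation and construct a Chetaev function for it, that is, a function whose increase certifies instability [5].

### 3.1 Expansion of one step

We describe the range of $X$ as that of $(I;Z)$, and use the variable
$$W=CZ-Z\Omega,\qquad\text{for which}\quad\tfrac12\|Z\|\le\|W\|\le4\|Z\|.$$
For $W$ of rank 2, with pseudo-inverse $W^+$, let
$$\Pi=WW^+,\qquad R=\Pi C(I-\Pi)C\Pi,\qquad\Gamma=W\Omega W^+.$$
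The matrix $R$ is symmetric and depends on $W$ only through its range. We put $s=\|W\|$, $\eta=\tau+s^2$ and $\kappa=\tau^3/12$. In this section, $O(\alpha)$ denotes a scalar or matrix of norm at most an absolute constant times $\alpha$. Thus $O(\alpha)W$ is a *left* multiple of $W$. This distinction matters because $W$ will become ill-conditioned.

**Lemma 2.** *Let $W$ have rank 2 with $\|\Gamma\|_2\le40$, and let $\tau$ and $s$ be smaller than a suitable absolute constant. Then $(X,e^{\tau D}X)$ has rank 4, and one step of (4) takes $W$ to $e^{\tau C}W'e^{-\tau\Omega}$, where*
$$W'=W+\kappa\bigl(C\widetilde RW-\widetilde RW\Omega\bigr),\qquad\widetilde R=R+O(\eta). \tag{5}$$

*Proof.* We may take $X=(I;Z)$. Then $e^{tD}X=(I;Z(t))e^{t\Omega}$ with $Z(t)=e^{tC}Ze^{-t\Omega}$. From $We^{t\Omega}=e^{t\Gamma}W$ we obtain $\dot Z(t)=e^{tC}e^{-t\Gamma}W$, and so
$$Z(t)=Z+\bigl(tI+\tfrac12t^2(C-\Gamma)+O(t^3)\bigr)W.$$
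The range of $P$ is spanned by $(I;Z)$ and $(0;W_\tau)$, where $W_\tau=(Z(\tau)-Z)/\tau=(I+O(\tau))W$. It therefore has dimension 4. Let $\Pi_\tau=\Pi+O(\tau)$ be the orthogonal projection onto the range of $W_\tau$, and let $Z_\perp=(I-\Pi_\tau)Z$. Then
$$P=\begin{pmatrix}0&0\\0&\Pi_\tau\end{pmatrix}+\begin{pmatrix}I\\Z_\perp\end{pmatrix}(I+Z_\perp^\top Z_\perp)^{-1}\begin{pmatrix}I\\Z_\perp\end{pmatrix}^{\!\top}=\begin{pmatrix}I+O(s^2)&O(s)\\O(s)&\Pi+O(\eta)\end{pmatrix}.$$
Hence the second block column of $PD(I-P)$ is $\bigl(O(s);\,\Pi C(I-\Pi)+O(\eta)\bigr)$. For $0\le t\le\tau$,
$$\begin{aligned}(I-P)e^{tD}X&=(I-P)\bigl(0;\,Z(t)-Z-tW_\tau\bigr)e^{t\Omega}\\&=\tfrac12t(t-\tau)\,(I-P)\bigl(0;\,(C-\Gamma)W\bigr)+O(\tau^3)W.\end{aligned}$$
We insert this into (3) and use $(I-\Pi)\Gamma=0$. This gives $X_1=(e^{\tau\Omega}+e_1;\,e^{\tau C}Z+e_2)$ with
$$e_1=\kappa\,O(\tau+s)W,\qquad e_2=\kappa\bigl(R+O(\eta)\bigr)W.$$
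The range of $X_1$ is thus that of $(I;Z_1)$, where $Z_1=O(s)$ satisfies $Z_1e^{\tau\Omega}=e^{\tau C}Z+e_2-Z_1e_1$. Consequently,
$$e^{-\tau C}Z_1e^{\tau\Omega}=Z+\kappa\bigl(R+O(\eta)\bigr)W.$$
Applying the map $Z\mapsto CZ-Z\Omega$ yields (5). ∎

### 3.2 The modified equation

For small $\nu$ and $\eta$, formula (5) is close to an Euler step of size $\kappa$ for
$$\dot W=CRW. \tag{6}$$
Write $W=(w_1,w_2)=(W^{(1)};W^{(2)})$ with $2\times2$ blocks $W^{(i)}$, and let $\operatorname{vol}W=\det(W^\top W)^{1/2}$. We define
$$d_i=\frac{\det W^{(i)}}{\operatorname{vol}W},\qquad q=\langle W,CRW\rangle,\qquad v=w_1^\top C^{-1}w_2=-\Bigl(d_1+\frac{d_2}\rho\Bigr)\operatorname{vol}W.$$
These functions, and also $\|W\|$ and $\|C^{-1}W\|$, are invariant under
$$W\mapsto\operatorname{diag}(\Theta_1,\Theta_2)\,W\,\Theta_3,\qquad\Theta_i\in SO(2). \tag{7}$$
Let $d=(d_1,d_2)$ and $d_*=(-\frac25,-\frac25)$.

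**Lemma 3.** *The function $d$ is a first integral of (6). There is $\delta_0>0$ such that, for $|\rho-2|\le\delta_0$ and $|d-d_*|\le\delta_0$, we have $v\ge\frac12\operatorname{vol}W$, and the derivative of $q$ along (6) satisfies $\dot q\ge\|W\|^2$.*

*Proof.* (a) Equation (6) and the function $d$ are invariant under right multiplication by constant matrices of positive determinant. So we may assume $W^\top W=I$ at the instant considered. With $G_i=W^{(i)\top}W^{(i)}$, we then have $RW=WM$ for
$$M=-G_1-\rho^2G_2-(W^\top CW)^2.$$
The last term is a multiple of $I$, and $G_1+G_2=I$. Hence $M$ is symmetric and commutes with each $G_i$. The derivative of $\operatorname{vol}W$ is $\operatorname{tr}(W^\top CWM)=0$. Since $\operatorname{adj}(W^{(i)})J=JW^{(i)\top}$, the derivative of $\det W^{(i)}$ is a multiple of $\operatorname{tr}(JG_iM)=0$.

(b) Let $\rho=2$ and consider the plane with the orthonormal basis
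$$u_1=\tfrac1{\sqrt5}(2,0,1,0)^\top,\qquad u_2=-\tfrac1{\sqrt5}(0,1,0,2)^\top,$$
for which $d(u_1,u_2)=d_*$. We have $Cu_1=-(0,2,0,2)^\top/\sqrt5$, $Cu_2=-(1,0,4,0)^\top/\sqrt5$ and $u_2^\top Cu_1=\frac65$. It follows that $Ru_1=-\frac4{25}u_1$ and $Ru_2=-\frac{49}{25}u_2$. With $\Xi=\operatorname{diag}(J,\frac{92}{25}J)$ we find
$$(CR+\Xi)u_1=\tfrac{42}{25}\,u_2,\qquad(CR+\Xi)u_2=\tfrac{12}{25}\,u_1. \tag{8}$$
Let $W=u_1\alpha^\top+u_2\beta^\top$. As $\Xi$ is skew-symmetric, $q=\frac{54}{25}\alpha^\top\beta$. By (7), the derivative of $q$ in the direction $\Xi W$ vanishes. We may therefore compute $\dot q$ in the direction $(CR+\Xi)W$, which leaves the plane fixed. By (8),
$$\dot q=\tfrac{54}{625}\bigl(42|\alpha|^2+12|\beta|^2\bigr)\ge\tfrac{648}{625}\|W\|^2. \tag{9}$$

(c) Every $W$ with orthonormal columns and $d=d_*$ arises from $(u_1,u_2)$ by (7). Indeed, the singular values $\sigma_1\ge\sigma_2$ of $W^{(1)}$ satisfy $\sigma_1^2\sigma_2^2=(1-\sigma_1^2)(1-\sigma_2^2)=\frac4{25}$, so that $\sigma_1^2=\frac45$ and $\sigma_2^2=\frac15$. Suitable rotations $\Theta_1,\Theta_3$ bring $W^{(1)}$ to $\operatorname{diag}(2,-1)/\sqrt5$. Then $W^{(2)}\Theta_3$ has Gram matrix $\operatorname{diag}(1,4)/5$ and negative determinant, so a rotation $\Theta_2$ brings it to $\operatorname{diag}(1,-2)/\sqrt5$.

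Thus (9) holds whenever $\rho=2$ and $d=d_*$, and then also $v=\frac35\operatorname{vol}W$. In general $\dot q=\langle W,N(\Pi,\rho)W\rangle$ with a continuous matrix function $N$, because the velocity of $\Pi$ under (6) depends only on $\Pi$ and $\rho$. The assertion follows by compactness of the set of oriented planes. ∎

### 3.3 Proof of Theorem 2

The area $\operatorname{vol}W$ is constant along (6) while $\|W\|$ grows, which endangers the hypothesis on $\Gamma$. The small term with $\Omega$ in (5) keeps $\Gamma$ bounded. To show this we use
$$p=v-\frac\nu2\|C^{-1}W\|^2+\frac{\nu}{1000}\,q.$$
Call $W$ *admissible* if it has rank 2, $|d-d_*|\le\delta_0$ and $p\ge0$. We note that $|q|\le27\|W\|^2$, and that
$$|w_1^\top Sw_2|\le\|S\|_2\operatorname{vol}W\qquad\text{for skew-symmetric }S. \tag{10}$$
An admissible $W$ therefore satisfies $\operatorname{vol}W\ge v\ge\nu(\frac1{18}-\frac{27}{1000})\|W\|^2$. Hence $\|\Gamma\|_2\le\nu\|W\|^2/\operatorname{vol}W\le40$, as required in Lemma 2.

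(a) *One step.* Let $W$ be admissible, and let $\tau,\nu,\|W\|$ be smaller than a suitable absolute constant. With $c$ denoting absolute constants, we claim that $W'$ has rank 2 and
$$|d(W')-d(W)|\le c\kappa\eta,\quad q(W')\ge q(W)+\tfrac\kappa2\|W\|^2,\quad p(W')\ge0,\quad\|W'\|\le2\|W\|. \tag{11}$$

By (5), $W'=MW$ with
$$M=I+\kappa(CR-R\Gamma)+O(\kappa\eta)=\bigl(I+\kappa CR+O(\kappa\eta)\bigr)(I-\kappa R\Gamma).$$
This gives the statements on rank and norm. The factor $I-\kappa R\Gamma$ maps the oriented range of $W$ to itself. So this plane moves as under (6) over the time $\kappa$, up to $O(\kappa\eta)$, and Lemma 3 gives the first inequality. Formula (5) also shows
$$W'=W+\kappa CRW+O\bigl(\kappa(\eta+\nu)\|W\|\bigr). \tag{12}$$
As $q$ is polynomial in $\Pi$ and quadratic in $W$, we obtain $q(W')=q(W)+\kappa\dot q+O(\kappa(\eta+\nu))\|W\|^2$. This proves the second inequality.

For the third, we use $(CR)^\top C^{-1}+R=0$ to get
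$$M^\top C^{-1}M=C^{-1}-\kappa\bigl(\Gamma^\top RC^{-1}+C^{-1}R\Gamma\bigr)+O(\kappa\eta),$$
with a skew-symmetric remainder. Since $\Gamma w_1=-\nu w_2$ and $\Gamma w_2=\nu w_1$, the bound (10) yields
$$v(W')=v(W)+\kappa\nu\langle C^{-1}W,RW\rangle+O(\kappa\eta)\operatorname{vol}W.$$
By (12),
$$\tfrac12\|C^{-1}W'\|^2=\tfrac12\|C^{-1}W\|^2+\kappa\langle C^{-1}W,RW\rangle+O(\kappa(\eta+\nu))\|W\|^2.$$
The inner products cancel in $p$. Using $\operatorname{vol}W\le2v\le2p+2\nu\|W\|^2$, we arrive at
$$p(W')\ge(1-c\kappa\eta)\,p(W)+\kappa\nu\bigl(\tfrac1{2000}-c(\eta+\nu)\bigr)\|W\|^2\ge0.$$

(b) *Iteration.* We fix a small $s_*\le\frac1{11}$ and then take $c_*$ sufficiently small. Let $Z_0$ correspond to $W_0=a(u_1,u_1+u_2)$, so that $\|Z_0\|\le4a$. Then $d(W_0)=d_*$, $q(W_0)\ge a^2$ and $v(W_0)\ge a^2/2$. Hence $W_0$ is admissible, and $\|W_0\|<s_*$.

Suppose that $W_0,\dots,W_{n-1}$ are admissible and have norm less than $s_*$. By (7) and (11), we have $\|W_n\|\le2s_*$ and
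$$\frac\kappa2\sum_{j<n}\|W_j\|^2\le q(W_n)\le108s_*^2\le1,\qquad q(W_n)\ge\Bigl(1+\frac\kappa{54}\Bigr)^na^2.$$
It follows that $n\kappa\le110\log(1/a)$, and that
$$|d(W_n)-d_*|\le c\sum_{j<n}\kappa\bigl(\tau+\|W_j\|^2\bigr)\le c\bigl(110\,\tau\log(1/a)+216s_*^2\bigr)\le\delta_0.$$
So $W_n$ is admissible too. By induction, there is a first index $n\le1320\,\tau^{-3}\log(1/a)$ with $\|W_n\|\ge s_*$. For this index, $s_*/4\le\|Z_n\|\le1$.

Finally, write $X_n=(I;Z_n)S$. Since $X_n^\top X_n=X_0^\top X_0\ge I$, the singular values of $S$ are at least $1/\sqrt2$. The lower block of $X_n$ thus has norm at least $\gamma_*=s_*/6$. ∎

The old basis is essential for this effect. The fixed-rank integrator of [4] uses only the range of $K(h)$. By Lemma 1 it transports the subspace exactly, and the lower block remains $O(a)$.

## 4 The advection equation

### 4.1 The sharp convergence condition

On the $2\pi$-periodic torus $\mathbb T^2$ with normalized measure, consider
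$$\partial_tf=\partial_xf+b\,\partial_yf,\qquad f(0)=f_0,\qquad|b|\le1.$$
In each variable we use the orthonormal basis formed by $1$ and the pairs $e_k=\sqrt2(\cos kx,\sin kx)$, $1\le k<N$. We identify matrices with trigonometric polynomials. The semi-discretization is (1) with $\Lambda=N$, $E=bD$ and
$$D=\operatorname{diag}(0,\omega_1J,\dots,\omega_{N-1}J),\qquad\omega_k=N\psi(k/N),$$
where $|\psi(\xi)|\le\xi$ and $\psi(\xi)/\xi\to1$ as $\xi\to0$. The choice $\psi(\xi)=\xi$ is the Fourier spectral method, and $\psi(\xi)=\sin(\pi\xi)/\pi$ gives central differences with mesh width $\pi/N$.

Let $A_0$ be the orthogonal projection of $f_0$, and let $Y_0$ be its truncation to the tolerance $\vartheta_N$. For the integrator with this tolerance and the stepsize $h_N$, set
$$\operatorname{err}_N(f_0,T)=\max_{t_n\le T}\|Y_n-f(t_n)\|_{L^2}.$$
We denote by $f_0^{(k)}$ the part of $f_0$ with $x$-frequencies $\pm k$.

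**Theorem 3 (Sharp stepsize restriction).** *Let $h_N\to0$ and $0<\vartheta_N\to0$, and put*
$$\beta=\limsup_{N\to\infty}\frac{h_N^2N^3}{\log N}.$$

*(i) If $\beta<\infty$, then $\operatorname{err}_N(f_0,T)\to0$ for all $f_0\in H^2(\mathbb T^2)$ and all $T$ with $\beta T<24$.*

*(ii) If $\beta=\infty$, then there is a dense $G_\delta$ subset of $C^\infty(\mathbb T^2)$ on which, for every $T>0$,*
$$\limsup_{N\to\infty}\operatorname{err}_N(f_0,T)\ge\frac{\gamma_*}2\,\sup_{k\ge1}\|f_0^{(k)}\|_{L^2}>0.$$

Case (ii) includes $h_N=c/N$ for every $c>0$. As the scheme is nonlinear and not everywhere continuous, the uniform boundedness principle is not available. We use Baire's theorem directly.

*Proof.* (i) We apply Theorem 1. The singular values of $A_0$ are bounded by the square-summable singular values of $f_0$, so $\delta_{\vartheta_N}\to0$. The second term is at most $N^{-2+\beta T/12+o(1)}(\|\partial_x^2f_0\|+\|\partial_y^2f_0\|)$, which tends to zero. The semi-discrete solution converges uniformly on $[0,T]$, by dominated convergence in its Fourier series.

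(ii) For $k,m\ge1$, let $\mathcal O_{k,m}$ be the interior, in the Fréchet space $C^\infty(\mathbb T^2)$, of the set of $f_0$ such that
$$\operatorname{err}_N(f_0,1/m)>\tfrac12\gamma_*\|f_0^{(k)}\|\qquad\text{for some }N\ge m.$$
It suffices to show that these sets are dense. Their intersection with the open dense set $\{f_0^{(1)}\ne0\}$ then has the required properties.

(a) *A dense family.* Consider the functions
$$g=\sum_{j=0}^{\ell}\phi_j(x)\gamma_j(y),\qquad\ell\ge k,$$
where, with some $\zeta>0$,
$$\phi_0=1+\zeta\cos(\ell+1)x,\qquad\phi_k=e_k,\qquad\phi_j=e_j+\zeta e_{\ell+1+j}\quad(j\ne0,k).$$
Here $\gamma_0$ is a trigonometric polynomial, the other $\gamma_j$ are columns of two such polynomials, and all $r=2\ell+1$ of these polynomials are linearly independent. Such functions $g$ are dense in $C^\infty$ and have rank $r$. We fix one and approximate it by elements of $\mathcal O_{k,m}$.

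(b) *The unstable perturbation.* We pass to a subsequence with $h^2N^3/\log N\to\infty$. Choose integers $\mu=\mu_N\to\infty$ with
$$\mu\le h^{-3/4},\qquad\mu/N\to0,\qquad h^2\mu^3/\log\mu\to\infty.$$
For example, take the integer part of $\min\{h^{-3/4},\,N(h^2N^3/\log N)^{-1/6}\}$. Let $a=\mu^{-\alpha}$, where $\alpha=\alpha_N\to\infty$ so slowly that $\log(1/a)=o(\min\{\mu^{1/3},h^2\mu^3\})$.

On the span of $e_k,e_\mu,e_{2\mu}$, the matrix $D/\omega_\mu$ has the form of Section 3, with
$$\nu=\omega_k/\omega_\mu\to0,\qquad\rho=\omega_{2\mu}/\omega_\mu\to2,\qquad\tau=h\omega_\mu\le\mu^{-1/3}.$$
Theorem 2 applies for large $N$. It gives $Z_0$ and $n$ such that
$$t_n\le\frac{1320\log(1/a)}{h^2\omega_\mu^3}\to0$$
and the lower block $H$ of $X_n$ satisfies $\|H\|\ge\gamma_*$.

The transformation $X\mapsto\operatorname{diag}(J^\top,I)XJ$ commutes with (4). It replaces $Z_0$ by $Z_0J$ and $H$ by $HJ$. Since $H^\top H+J^\top H^\top HJ=\|H\|^2I$, one of these two choices gives
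$$\|H\gamma_k\|_{L^2}\ge\gamma_*\|g^{(k)}\|/\sqrt2. \tag{13}$$
With that choice, define $g_N$ by replacing $\phi_k$ with $e_k+(e_\mu,e_{2\mu})Z_0$. Then $g_N\to g$ in $C^\infty$, because $\alpha\to\infty$. For large $N$, the function $g_N$ lies in the discrete space and has rank $r$ with $\sigma_r(g_N)>\vartheta_N$. By Lemma 1, nothing is ever truncated.

(c) *The augmented bases have full rank.* The $\phi_j$ lie in mutually orthogonal $D$-invariant subspaces, on which (4) decouples. We show that the augmentation doubles the rank in each of them during the first $n$ steps, for large $N$.

- For $j=k$ this is part of Theorem 2.
- For $j\ne0,k$, the subspace is four-dimensional. It is spanned by $\phi_j$ and $e^{hD}\phi_j$, because $e^{h\omega_jJ}-e^{h\omega_{\ell+1+j}J}$ is invertible. The step is then exact on this subspace, and the property persists.
- For $j=0$, the only real eigenvectors of $e^{hD}$ in the subspace are the constants. If an iterate $x_{i+1}$ were constant, then $P_iDP_ix_{i+1}=0$, and hence $x_i=x_{i+1}$. Since $\phi_0$ is not constant, no iterate is.

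(d) *Openness.* Fix such a large $N\ge m$ with $t_n\le1/m$. For $f_0$ near $g_N$, the value $Y_0$ is the best rank-$r$ approximation of $A_0$, since $0<\vartheta_N<\sigma_r(g_N)$. It depends continuously on $f_0$, and no further truncation occurs. By (c), the left projections of the first $n$ steps, and hence the product $O_n$ of the left factors in (2), also depend continuously on $f_0$.

Let $\Pi_\mu$ be the projection onto the $x$-frequencies $\pm\mu,\pm2\mu$. The right factors in (2) are orthogonal, so
$$\|Y_n-f(t_n)\|\ge\|\Pi_\mu O_nY_0\|-\|\Pi_\mu f_0\|.$$
The right-hand side is continuous near $g_N$. At $g_N$ it is at least $(\gamma_*/\sqrt2-4a)\|g_N^{(k)}\|$, by (13). Hence $g_N\in\mathcal O_{k,m}$ for large $N$ in the subsequence. ∎

### 4.2 Scope of the result

The exceptional data are built from nearly invariant subspaces and are generic in the sense of Baire. The theorem makes no statement on how often the instability appears in computations.

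The treatment of the substeps matters. If $b=0$ and all substeps are replaced by the implicit midpoint rule, then the midpoint solution of the full problem lies in the Galerkin space, and the untruncated step reproduces it. Lemma 2 allows errors of order $\tau^4$, so we expect the instability to persist for inner methods of order at least three. We do not prove this here.

The projector-splitting integrator [13] with exact substeps solves (1) exactly, as one sees by composing its three substeps. The restriction is therefore not inherent in dynamical low-rank approximation.

## 5 Semilinear and Schrödinger equations

### 5.1 A robust error bound

We now add a non-stiff term and consider, with $D$ and $E$ as in (1) and $\Lambda\ge1$,
$$\dot A=DA+AE^\top+G(t,A). \tag{14}$$

**Theorem 4 (Robust error bound).** *Assume the following on $[0,T]$.*

1. *$G$ is continuous, bounded by $B$, and Lipschitz in its second argument with constant $L_G$.*
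2. *$\|(I-U_jU_j^\top)\,G(t,Y_j)\,(I-V_jV_j^\top)\|\le\varepsilon$ for $t_j\le t\le t_{j+1}$.*
3. *$\|Y_0-A_0\|\le\delta$.*

*Then, for $t_n\le T$,*
$$\|Y_n-A(t_n)\|\le c_0\delta+c_1\varepsilon+c_2\bigl(h\Lambda+h^2\Lambda M\bigr)+c_3n\vartheta,$$
*where $M=\max_{j<n}(\|D^2Y_j\|+\|E^2Y_j^\top\|)\le c_4\Lambda^2$. The constants depend only on $L_G$, $B$, $T$ and $\|Y_0\|$.*

The time discretization term vanishes when $h\Lambda^{3/2}\to0$. Theorem 3 with $\vartheta_N=h_N^2$ shows that no smaller exponent suffices for this class of problems.

*Proof.* We follow the pattern of [2, Theorem 1], in which the projection error is estimated separately at the endpoint and inside the step, and we track the dependence on $\Lambda$. By skew-symmetry $\|Y_j\|\le\|Y_0\|+BT$, which gives the bound on $M$.

Consider one step, and let $A(t)$ now be the exact solution starting from $Y_0$. Put $g=\int_0^hG(t,Y_0)\,dt$ and $E_0=V_0^\top EV_0$. Variation of constants gives
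$$A(h)=e^{hD}Y_0e^{hE^\top}+g+O(h^2\Lambda),\qquad K(h)=e^{hD}U_0S_0e^{hE_0^\top}+gV_0+O(h^2\Lambda).$$
We multiply the second relation from the right by $e^{-hE_0^\top}V_0^\top e^{hE^\top}$. This matrix has spectral norm at most 1 and differs from $V_0^\top$ by $O(h\Lambda)$ in that norm. Since $(I-P)K(h)=0$ and $(I-P)U_0=0$, we obtain
$$(I-P)A(h)=(I-P)\,g\,(I-V_0V_0^\top)+O(h^2\Lambda)=O(h\varepsilon+h^2\Lambda).$$

The full integral terms in both variation-of-constants formulas are bounded by $Bh$. Thus $(I-P)e^{tD}Y_0$ vanishes at $t=0$ and is $O(h)$ at $t=h$. Linear interpolation yields $(I-P)A(t)=O(h+h^2M)$ on $[0,h]$. The same estimates hold for $Q$, so that $\Delta=A-PAQ$ satisfies
$$\Delta(h)=O(h\varepsilon+h^2\Lambda),\qquad\Delta(t)=O(h+h^2M).$$

The function $PAQ$ solves the Galerkin equation up to a defect of norm at most $(2\Lambda+L_G)\|\Delta(t)\|$. Both the Galerkin equation and (14) have the one-sided Lipschitz constant $L_G$. Gronwall's inequality therefore gives
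$$\|\widehat Y(h)-A(h)\|=O(h\varepsilon+h^2\Lambda+h^3\Lambda M).$$
Truncation adds at most $\vartheta$. Propagating the local errors with the exact flow proves the result. ∎

### 5.2 Schrödinger equations

Energy conservation improves the exponent when the kinetic energy is nonnegative. Consider
$$\mathrm i\dot A=H_1A+AH_2+\mathcal V[A], \tag{15}$$
with Hermitian matrices $0\le H_1,H_2\le\Lambda I$, where $\Lambda\ge1$, and a self-adjoint linear map $\mathcal V$ of norm at most $L_G$. Let $\mathcal K(Y)=\|H_1^{1/2}Y\|^2+\|YH_2^{1/2}\|^2$.

**Theorem 5.** *For (15) with $\|Y_0\|\le1$, and under assumptions 2 and 3 of Theorem 4 for $G=-\mathrm i\mathcal V$,*
$$\|Y_n-A(t_n)\|\le c_0\delta+c_1\varepsilon+c_2\bigl(h\Lambda+h^2\Lambda^{5/2}\bigr)+c_3n\vartheta,\qquad t_n\le T,$$
*with constants that depend only on $L_G$, $T$ and $\mathcal K(Y_0)$.*

*Proof.* All local solutions in the preceding proof have norm at most 1, so that proof applies with $B=L_G$. We may assume $n\vartheta\le1$, since the error is at most $2+\delta$.

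The Galerkin step conserves the total energy [3, Section 3.4]. Truncation can be written as multiplication by an orthogonal projection from either side, and so it does not increase $\mathcal K$. It changes the potential energy by at most $2L_G\vartheta$. Hence $\mathcal K(Y_j)\le\mathcal K(Y_0)+4L_G$ for $j\le n$, and $M\le2\Lambda^{3/2}(\mathcal K(Y_0)+4L_G)^{1/2}$. ∎

We do not know whether the exponent $5/4$ is optimal. The next result shows that some restriction is needed for a bound that is uniform on bounded sets of smooth data. Stepsize resonances are known for splitting methods [9]. Here they occur without potential or nonlinearity.

**Theorem 6 (Resonance).** *Consider the Fourier spectral discretization of $\mathrm i\partial_tf=-\partial_x^2f-\partial_y^2f$ on $\mathbb T^2$ with frequencies of modulus less than $N$ in each variable. Let $h_N\to0$, $\liminf h_NN^2>2\pi$ and $\vartheta_N<1$. Then there are rank-one initial data of norm 1 that converge to $e^{\mathrm ix}$ in $C^\infty$, and times $t_{n(N)}\to0$ at which the error exceeds $1/2$ for large $N$.*

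*Proof.* For large $N$ we can choose $k<N$ such that $\lambda=k^2-1$ satisfies
$$\varphi:=h\lambda-2\pi\in[\sqrt h,7\sqrt h],$$
because consecutive values of $hk^2$ near $2\pi$ differ by less than $6\sqrt h$. We take data independent of $y$ in the span of $e^{\mathrm ix},1,e^{\mathrm ikx}$. Up to a global phase, the iteration is (4) for a unit vector $u\in\mathbb C^3$, with stepsize $h$ and $D=-\mathrm iH$, where $H=\operatorname{diag}(0,-1,\lambda)$.

Let $|u_2|^2=p$ and $|u_3|^2=p/\lambda$. Then $u^*Hu=0$, and by energy conservation all iterates have this form. Suppose $0<p\le\frac12$, and put
$$z=e^{-\mathrm ihH}u,\qquad\chi=u^*z=1+\mathrm ihp+O(h^{3/2}p),\qquad w=z-\chi u.$$
With $\simeq$ denoting equality up to a factor $1+O(\sqrt h)$, uniformly in $p$, we have
$$\begin{aligned}|w|^2&=|z-u|^2-|\chi-1|^2\simeq ph\bigl(h(1-p)+\varphi^2/(2\pi)\bigr),\\ w^*Hu&=p(e^{\mathrm i\varphi}-e^{-\mathrm ih})\simeq\mathrm i\varphi p,\\ w^*Hw&=-2\operatorname{Re}(\chi\,w^*Hu)\simeq\varphi^2p.\end{aligned}$$
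In particular, $\theta=h\,w^*Hw/|w|^2$ stays in a compact subset of $(0,2\pi)$. The Galerkin solution $\alpha(t)u+\beta(t)w$ satisfies
$$\mathrm i\dot\alpha=(u^*Hw)\beta,\qquad\mathrm i\dot\beta=\frac\theta h\Bigl(\beta+\frac{w^*Hu}{w^*Hw}\alpha\Bigr),\qquad\alpha(0)=1,\quad\beta(0)=0.$$
Since $|\alpha|\le1$, we obtain in turn $\beta=O(1/\varphi)$, then $\alpha=1+O(h)$, and then $\beta(h)=\frac{\mathrm i}\varphi(e^{-\mathrm i\theta}-1)+O(1)$. The step therefore multiplies $u_2$ by
$$\alpha(h)+\beta(h)(e^{\mathrm ih}-\chi)=1+\frac h\varphi(1-p)(1-e^{-\mathrm i\theta})+O(h).$$
This factor has modulus at least $1+c\sqrt h$, with an absolute $c>0$.

We start from $p=\exp(-h^{-1/4})$ and $u_1>0$. As $k=O(h^{-1/2})$, these data converge to $e^{\mathrm ix}$ in $C^\infty$. Within a time $O(h^{1/4})$ the numerical solution has $p>\frac12$, whereas $p$ is constant for the exact solution. ∎
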